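\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\title{Robustness Lifts the Curse of Vocabulary\\ for Accuracy, but Not for Perplexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the past and future of a sequence share $\cI$ nats of information, a Markov model of order $\cI/\epsilon$ comes within $\epsilon$ of its optimal log-perplexity. Fitting that model over a vocabulary of size $d$ uses $d^{O(\cI/\epsilon)}$ tokens. Sharan, Kakade, Liang and Valiant (STOC 2018) asked whether far fewer tokens, perhaps $\mathrm{poly}(d,\cI,1/\epsilon)$, suffice for \emph{robust} sources, which remain predictable when a small fraction of the context is obscured. We settle this question for stationary sources, where rare, confident predictions drive perplexity and accuracy apart. For perplexity, robustness does not help: the sample complexity remains $d^{\Theta(\cI/\epsilon)}$. For accuracy, measured in total variation, it falls from $d^{\Theta(\cI/\epsilon^2)}$ to $d\cdot e^{\Theta(\cI/\epsilon)}$, which is \emph{linear} in the vocabulary. Further, by deriving an information-theoretic substitute for Fourier concentration, we determine how the exponent of $d$ grows as robustness weakens. Statistical query learners cannot realise these savings. All of our bounds are unconditional.
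\end{abstract}

\section{Introduction}

The predictive information of a sequence, $I(X_{\le0};X_{>0})$, measures how much its past says about its future. \citet{sharan} showed that, when this quantity is at most $\cI$, the last $\cI/\epsilon$ tokens suffice to come within $\epsilon$ of the optimal log-perplexity. The last $\cI/\epsilon^2$ tokens suffice for error $\epsilon$ in total variation. A short window does not make learning cheap, however, because a table over windows of length $\ell$ has $d^\ell$ entries. Under a conjecture on random constraint satisfaction, they also showed that efficient learners cannot avoid a cost of this form.

Their hard sources are built from parities, which noise easily destroys. This led them to pose an open problem. Suppose that the source is \emph{robust}: a Markov model still predicts it well when each context token is obscured or corrupted with some small probability. Does this reduce the amount of data needed, perhaps to $\mathrm{poly}(d,\cI,1/\epsilon)$? As a possible route, they suggested extending the link between noise stability and low-degree polynomials beyond product distributions.

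This problem is related to the work of \citet{velickovic}, who study predictors that do not react to sparse edits of their context. They show that, for such predictors, perplexity can be a poor guide to correctness. Log-perplexity multiplies the \emph{frequency} of an event by a \emph{log-confidence}, so one may move along an ``iso-perplexity curve'' while accuracy changes.

A similar trade-off governs how much data a robust source requires. A behaviour that occurs with probability $\tau$ can contain about $e^{\cI/\tau}$ distinct patterns within the information budget. It matters for accuracy when $\tau\ge\epsilon$. It matters for perplexity as soon as $\tau\log d\ge\epsilon$, since each confident prediction is worth $\log d$ nats. This suggests that a learner must memorise $e^{\cI/\epsilon}$ patterns in the first case and $d^{\cI/\epsilon}$ in the second. Most of our effort goes into proving that robust sources contain no other obstacle (see Table~\ref{tab:main}).

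\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Error $\epsilon$ in & All sources & Robust sources\\
\midrule
log-perplexity & $d^{\Theta(\cI/\epsilon)}$ & $d^{\Theta(\cI/\epsilon)}$\\
total variation & $d^{\Theta(\cI/\epsilon^2)}$ & $d\cdot e^{\Theta(\cI/\epsilon)}$\\
\bottomrule
\end{tabular}
\caption{Tokens needed, for $d\ge4$, $\cI\ge1$ and small $\epsilon$. ``Robust'' means that erasing a fraction $\delta$ of the context raises the optimal log-perplexity by at most a small multiple of $\delta\epsilon^2$. The upper bounds in the first column follow from \citet{sharan}.}
\label{tab:main}
\end{table}

Our contributions are as follows:
\begin{enumerate}
\item We prove that a robust source, viewed on a subsample of a window, is close to a small mixture of product distributions. It can therefore be predicted accurately after $d\cdot e^{O(\cI/\epsilon)}$ tokens of a single trajectory, without any mixing or hidden-state assumption (Theorem~\ref{thm:linear}).
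\item We show that this bound is tight, and that optimal perplexity needs $d^{\Theta(\cI/\epsilon)}$ tokens even under perfect robustness. Hence $\mathrm{poly}(d,\cI,1/\epsilon)$ is unattainable for either loss (Theorem~\ref{thm:lower}).
\item We prove a counterpart of ``noise stability implies low degree'' for dependent tokens. It determines the exponent of $d$, up to constant factors, under weaker robustness (Theorem~\ref{thm:general} and Corollary~\ref{cor:exponent}).
\item We exhibit robust hidden Markov models on which low-degree regression and statistical query learners fail (Proposition~\ref{prop:sq}).
\end{enumerate}

\section{Related work}

The closest work is that of \citet{sharan}. To our knowledge, their general upper bounds were still the best available for robust sources, and no lower bound had been stated for this class. Better guarantees are known under parametric assumptions. Hidden Markov models can be learned efficiently under rank conditions \citep{hsu}. Without such conditions, they can be predicted from a sample that is polynomial in $d$ and the number of states \citep{hanjiangwu}. A bound on predictive information does not bound the number of states, so these results do not apply here.

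\paragraph{Perplexity and Continuity}
\citet{pasten} proved that a Transformer with compact position embeddings barely changes its output when a small fraction of its context, excluding the last token, is edited. \citet{velickovic} deduced that a confident Transformer must be wrong on some inputs of very low perplexity, and analysed iso-perplexity curves. Robustness is an average-case form of this continuity, imposed on the source. Their conclusions concern the selection of trained models, whereas ours concern the data that any learner needs.

\paragraph{Noise Stability and Low Degree}
Under a product distribution, a function that is stable to noise of rate $\delta$ is close to a polynomial of degree $O(1/\delta)$ \citep{kos,blais}. It can then be learned by regression \citep{kkms}. We find that the literal extension to dependent tokens fails, but that a version holds in which low-degree features are combined nonlinearly.

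\paragraph{Information-Theoretic Tools}
Several of our ingredients are borrowed. Differentiating entropy in the erasure rate is standard in coding theory \citep{ashikhmin}. \citet{austin} obtained mixtures of near-product measures by conditioning on a subset of coordinates, and Proposition~\ref{prop:split} adapts his idea. We thin these mixtures by soft covering \citep{wyner,hanverdu}. Lemma~\ref{lem:spectrum} is a version of Shearer's inequality \citep{chung}, suggested by the hypergraph limits of \citet{elek}. Its proof uses pinning \citep{montanari,raghavendra} and regularisation by entropy increments and random sampling \citep{tao,ishigami}. We prove the versions that we need.

\section{Robust sources can be predicted accurately from linearly many tokens}

\subsection{Preliminaries}

Logarithms are natural. Throughout, $d\ge2$, $\cI\ge1$, $0<\epsilon\le1/5$ and $0<\delta\le1/2$, and we put $p=1-\delta$.

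A \textbf{source} is a stationary process $(X_t)_{t\in\mathbb Z}$ with values in $[d]$ and $I(X_{\le0};X_{>0})\le\cI$. The optimal prediction $P_t$ is the law of $X_t$ given the infinite past $X_{<t}$. Its log-perplexity is $h=H(X_0\mid X_{<0})$.

A \textbf{learner} knows the parameters of the problem but not the source. At time $t$ it has read $X_1,\dots,X_{t-1}$, and it outputs a distribution $q_t$ on $[d]$. Its two errors over $N$ tokens are
\[
\frac1N\sum_{t=1}^N\E\,\KL(P_t\|q_t)\qquad\text{and}\qquad\frac1N\sum_{t=1}^N\E\,\TV(P_t,q_t).
\]
The first is its excess log-perplexity. The second is our measure of accuracy. It controls every bounded loss; for example, greedy decoding from $q_t$ is wrong with probability at most $2\,\TV(P_t,q_t)$ above the optimum.

For $u\in[0,1]$, let $Y^u$ be obtained from $X$ by keeping each token independently with probability $u$, and replacing it by a blank otherwise. Put $h(u)=H(X_0\mid Y^u_{<0})$, so that $h(u)\ge h(1)=h$.

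\begin{definition}
A source is \textbf{$(\delta,\alpha)$-robust} if $h(1-\delta)\le h+\alpha$. We write $N_{\KL}$ and $N_{\TV}$ for the least $N$ at which some learner has the corresponding error at most $\epsilon$ on every $(\delta,\alpha)$-robust source.
\end{definition}

The condition holds whenever \emph{some} predictor, of any order, has log-perplexity at most $h+\alpha$ on erased contexts. It also holds if some predictor achieves this when tokens are replaced by independent noise, since blanks can be filled with such noise.

We will use two elementary facts. First, for distributions $\mu,\nu$ and $s>0$,
\begin{equation}\label{eq:tail}
\mu\{x:\mu(x)>e^s\nu(x)\}\le\frac{\KL(\mu\|\nu)+1}{s}.
\end{equation}
This is Markov's inequality, as the negative part of $\log(\mu/\nu)$ has $\mu$-mean at most $1/e$. Second, for an integer $J\ge1$, the \textbf{$J$-rounding} of a distribution $\pi$ on $[d]$ is $\tilde\pi(y)\propto\lceil Jd\,\pi(y)\rceil$. These integers sum to at most $(J+1)d$. Hence $\tilde\pi\ge\pi/(1+1/J)$, and there are at most $2^{(J+2)d}$ roundings.

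A \textbf{Markov predictor} of order $n$ is a map $Q$ from $[d]^n$ to distributions on $[d]$. Its error is $\E\,\TV(P_0,Q(X_{-n},\dots,X_{-1}))$. The following lemma, proved in Appendix~\ref{app:agg}, reduces learning to finding a short list of such predictors.

\begin{lemma}[Aggregation]\label{lem:agg}
Let $\cH$ be a finite set of Markov predictors of order $n$, let $N\ge1$ and let $\gamma>0$. There is a learner with the following property. On every source for which some member of $\cH$ has error at most $a$, its total variation error over $N$ tokens is at most
\[
2a+\gamma+n/N+\sqrt{2\log|\cH|/N}.
\]
\end{lemma}

We will build our predictors from models of a window. For $A\subseteq[n]$, let $R(A)=H(X_A)-|A|h$. By the chain rule,
\begin{equation}\label{eq:R}
R(A)=\sum_{i\in A}\E\,\KL(P_i\|\mu_i)\ge0,
\end{equation}
where $\mu_i$ is the conditional law of $X_i$ given the earlier coordinates in $A$.

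\begin{lemma}[From windows to next tokens]\label{lem:joint}
Let $A\subseteq[n]$ have size $m\ge1$, let $\mu$ be the law of $X_A$, and let $\hat\mu,\lambda$ be distributions on $[d]^A$. For some $i\in A$, the conditional law under $\lambda$ of coordinate $i$ given the earlier coordinates defines a Markov predictor of order $n$ with error at most
\[
\sqrt{\frac{R(A)}{2m}}+3\,\TV(\mu,\hat\mu)+\sqrt{\frac{\KL(\hat\mu\|\lambda)}{2m}}.
\]
\end{lemma}
\begin{proof}
Define the conditionals $\hat\mu_i,\lambda_i$ like $\mu_i$, taking them to be uniform on null contexts. For a context $x$ and a token $y$,
\[
\mu(x)\,|\mu_i(y|x)-\hat\mu_i(y|x)|\le|\mu(x,y)-\hat\mu(x,y)|+|\hat\mu(x)-\mu(x)|\,\hat\mu_i(y|x).
\]
Summing gives $\E_\mu\TV(\mu_i,\hat\mu_i)\le2\,\TV(\mu,\hat\mu)$. Also, $\E_\mu\TV(\hat\mu_i,\lambda_i)\le\E_{\hat\mu}\TV(\hat\mu_i,\lambda_i)+\TV(\mu,\hat\mu)$. Therefore
\[
\E\,\TV(P_i,\lambda_i)\le\E\,\TV(P_i,\mu_i)+3\,\TV(\mu,\hat\mu)+\E_{\hat\mu}\TV(\hat\mu_i,\lambda_i).
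\]
Average over $i\in A$, and apply the inequalities of Pinsker and Jensen, together with \eqref{eq:R} and the chain rule for $\KL(\hat\mu\|\lambda)$. By stationarity, the predictor for the best $i$ may be shifted to any time.
\end{proof}

The intermediate distribution $\hat\mu$ is where accuracy and perplexity part ways. It lets us discard a rare event at the price of its probability, however much log-likelihood that event carries.

\subsection{From sparse erasures to dense erasures}

Let $H_n(u)=\E H(X_A)$, where $A$ contains each element of $[n]$ independently with probability $u$. The chain rule gives
\begin{equation}\label{eq:chain}
H_n(u)=u\sum_{i=1}^nH(X_i\mid Y^u_1,\dots,Y^u_{i-1}).
\end{equation}
Conditioning additionally on $Y^u_{\le0}$ turns the right-hand side into $nu\,h(u)$. Hence
\begin{equation}\label{eq:boundary}
0\le H_n(u)-nu\,h(u)=I(X_A;Y^u_{\le0}\mid A)\le\cI.
\end{equation}

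\begin{remark}\label{rem:short}
The summands in \eqref{eq:chain} are nonincreasing in $i$. So the best predictor that reads $\ell$ tokens of $Y^u$ has log-perplexity at most $h(u)+\cI/(u\ell)$. For $u=1$ this is the bound of \citet{sharan}. For $u=p$ it shows that robustness is always witnessed by a short Markov model, up to an additional $2\cI/\ell$.
\end{remark}

It turns out that a source which tolerates a few erasures must also tolerate many.

\begin{lemma}[Amplification]\label{lem:amp}
The function $H_n$ is concave. If the source is $(\delta,\alpha)$-robust, then for all $u\le p$,
\[
0\le H_n(u)-nuh\le n\alpha/\delta+\cI.
\]
\end{lemma}
\begin{proof}
We have $H_n'(u)=\sum_i\E H(X_i\mid X_{A\setminus\{i\}})$. This is nonincreasing in $u$, because conditioning reduces entropy. By \eqref{eq:boundary}, $H_n(u)/n\to u\,h(u)$, so $g(u)=u(h(u)-h)$ is concave too. It is nonnegative, with $g(1)=0$ and $g(p)\le\alpha$. For $u\le p$, concavity gives
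\[
\alpha\ge g(p)\ge\frac{1-p}{1-u}\,g(u)\ge\delta\,g(u).
\]
Combining this with \eqref{eq:boundary} finishes the proof.
\end{proof}

For disjoint $A,B\subseteq[n]$, let
\[
C(A\mid B)=\sum_{i\in A}H(X_i\mid X_B)-H(X_A\mid X_B).
\]
This is the expected divergence of the conditional law of $X_A$ given $X_B$ from the product of its marginals.

\begin{proposition}[A hidden mixture of products]\label{prop:split}
Let the source be $(\delta,\alpha)$-robust, and suppose that $n>24$ and $n\alpha/\delta\le\cI$. There are disjoint $A,B\subseteq[n]$ with $|A|\ge n/8$ and
\[
R(A)+I(X_A;X_B)+C(A\mid B)\le20\,\cI.
\]
\end{proposition}
\begin{proof}
Independently put each position in $A$, in $B$, or in neither, with probabilities $1/4$, $1/4$ and $1/2$. Lemma~\ref{lem:amp} gives $\E R(A)=H_n(\frac14)-nh/4\le2\cI$. Since $H_n(\frac12)\ge nh/2$, it also gives
\[
\E I(X_A;X_B)=2H_n(\tfrac14)-H_n(\tfrac12)\le4\cI.
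\]
Next, $\E\sum_{i\in A}H(X_i\mid X_B)=\frac14H_n'(\frac14)\le H_n(\frac14)$, by concavity and $H_n(0)=0$. As $\E H(X_A\mid X_B)=H_n(\frac12)-H_n(\frac14)$, we obtain $\E C(A\mid B)\le4\cI$.

All three quantities are nonnegative, so their sum exceeds $20\cI$ with probability at most $1/2$. By Chebyshev's inequality, $|A|<n/8$ has probability at most $12/n<1/2$.
\end{proof}

\subsection{Learning the mixture}

Proposition~\ref{prop:split} says that $X_B$ acts as a latent variable. It makes the tokens in $A$ nearly independent, while sharing only $O(\cI)$ nats with them. It may take a vast number of values, but a small sample of them is enough for accuracy.

\begin{theorem}[Linear sample complexity]\label{thm:linear}
If $\alpha\le\delta\epsilon^2/5000$, then $N_{\TV}\le d\cdot e^{O(\cI/\epsilon)}$, with an absolute implied constant.
\end{theorem}
\begin{proof}
Put $\gamma=\epsilon/50$ and $n=\lceil\cI/\gamma^2\rceil$. Then $n>24$ and $n\alpha/\delta\le\cI$, so we may take $A,B$ from Proposition~\ref{prop:split}. Let $\mu$ be the law of $X_A$, and $\mu_\theta$ its law given $X_B=\theta$. Let $\pi_\theta$ be the product of the $n$-roundings of the marginals of $\mu_\theta$. Rounding loses a factor of at most $(1+1/n)^n\le e$, so
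\[
\E_\theta\KL(\mu_\theta\|\pi_\theta)\le C(A\mid B)+1\le21\cI.
\]

Set $s=21\cI/\gamma$ and $L=\lceil e^s/\gamma^2\rceil$. Draw independent copies $\theta_1,\dots,\theta_L$ of $X_B$, and define
\[
\hat\mu=\frac1L\sum_{l=1}^L\mu_{\theta_l},\qquad\lambda=\frac1L\sum_{l=1}^L\pi_{\theta_l}.
\]
By joint convexity, $\E\,\KL(\hat\mu\|\lambda)\le21\cI$.

To compare $\hat\mu$ with $\mu$, let $\rho(\theta,x)=\mu_\theta(x)/\mu(x)$, which has mean $1$ over $\theta$. Split it as $\rho'+\rho''$, where $\rho'=\rho\,\mathbf 1\{\rho\le e^s\}$. For each $x$, the variance of $\rho'$ is at most $e^s$. For independent $\theta$ and $x\sim\mu$, the mean of $\rho''$ equals $\Pr(\rho(X_B,X_A)>e^s)$. By \eqref{eq:tail}, this is at most $(I(X_A;X_B)+1)/s\le\gamma$. Thus
\[
\E\,\TV(\mu,\hat\mu)=\frac12\,\E\Big|\frac1L\sum_l\rho(\theta_l,x)-1\Big|\le\frac12\sqrt{e^s/L}+\gamma\le\frac32\gamma.
\]
As $|A|\ge n/8$, the bound of Lemma~\ref{lem:joint} has expectation at most $(\sqrt{80}+4.5+\sqrt{84})\gamma\le23\gamma$. Some choice of the $\theta_l$ therefore gives a predictor with error at most $23\gamma$.

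This predictor is specified by $A$, an index $i$, and at most $Ln$ rounded distributions. The set $\cH$ of all predictors of this form does not depend on the source, and
\[
\log|\cH|\le n+\log n+Ln(n+2)d=d\cdot e^{O(\cI/\epsilon)}.
\]
With $N=\lceil n/\gamma+2\log|\cH|/\gamma^2\rceil$, Lemma~\ref{lem:agg} gives error at most $49\gamma\le\epsilon$.
\end{proof}

\subsection{Moving along an iso-perplexity curve}

We now show that Theorem~\ref{thm:linear} is tight, and that it has no analogue for perplexity. Our lower bounds draw the source at random and bound the average error, which gives a hard source for each learner.

Several of them use the following observation. Let tokens be pairs $(a,b)$ of an \emph{address} $a\in[D]$ and a \emph{sign} $b=\pm1$, and let
\[
P(a,b)=\frac{1+\kappa\,b\,w_a}{2D},\qquad w_a\in\{\pm1\},\quad 0\le\kappa\le1.
\]
Suppose that $w_a$ is a fair sign for a fraction $v$ of the addresses. Then every fixed distribution $q$ satisfies
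\begin{equation}\label{eq:unseen}
\E\,\TV(P,q)\ge\kappa v/2,
\end{equation}
because $\E|P(a,b)-q(a,b)|\ge\kappa/(2D)$ for each such address and both signs.

\begin{theorem}[What robustness cannot do]\label{thm:lower}
For every $\alpha\ge0$,
\[
N_{\TV}\ge\frac d{12}\,e^{\cI/(20\epsilon)}\qquad\text{and}\qquad d^{\cI/(8\epsilon)}\le N_{\KL}\le d^{O(\cI/\epsilon)}.
\]
\end{theorem}
\begin{proof}
We take a randomly labelled cycle, as \citet{sharan} do to bound window lengths, and make it rare. Fix $\tau\in(0,1]$, let $L=\lfloor e^{\cI/(4\tau)}\rfloor$, and fix distributions $(\pi_j)_{j\in\mathbb Z_L}$. With probability $1-\tau$, the source is \emph{idle} and repeats one fixed token. Otherwise it is \emph{active}: it draws a uniform phase $U\in\mathbb Z_L$ and emits independent tokens $X_t\sim\pi_{U+t}$.

The tokens are independent given the mode and phase. So the predictive information is at most $\log2+\tau\log L\le\cI$. By the law of large numbers, the unerased tokens among $X_{t-L},X_{t-2L},\dots$ almost surely determine the distribution from which $X_t$ is drawn. That distribution is therefore $P_t$, and $h(u)=h$ for all $u>0$. In particular, the source is $(\delta,0)$-robust.

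\emph{Total variation.} Take $\tau=5\epsilon$ and $D=\lfloor d/2\rfloor$. Let $\pi_j$ be uniform on $\{(a,w_j(a)):a\in[D]\}$, for independent fair signs $w_j(a)$. At any time $t\le LD/2$, the learner has seen at most $D/2$ addresses at times congruent to $t$ modulo $L$. Given the active mode, the phase and the observed tokens, the signs of the other addresses are fair. By \eqref{eq:unseen}, the expected error at time $t$ is at least $\tau/4>\epsilon$. Hence $N_{\TV}>LD/2\ge d\,e^{\cI/(20\epsilon)}/12$.

\emph{Perplexity, lower bound.} Take $\tau=2\epsilon/\log d$, and let the $\pi_j$ be point masses at independent uniform tokens. In the active mode, $X_1,\dots,X_L$ are then independent and uniform, on average over the source. Since $P_t$ is a point mass, the expected error at each time $t\le L$ is at least $\tau\log d=2\epsilon$. Hence $N_{\KL}\ge L+1\ge d^{\cI/(8\epsilon)}$.

\emph{Perplexity, upper bound.} By Remark~\ref{rem:short}, the best Markov model of order $\ell=\lceil2\cI/\epsilon\rceil$ has error at most $\epsilon/2$. Predict uniformly for $\ell$ steps, and then run Laplace's add-one rule separately in each context. This adds at most $\ell\log d+d^{\ell+1}\log(N+1)$ to the total log-loss, which is at most $\epsilon N/2$ for some $N=d^{O(\ell)}$.
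\end{proof}

The hard sources for perplexity lie on the curve $\tau\log d=2\epsilon$. As $d$ grows along it, simply repeating the previous token is right with probability at least $1-\tau\to1$. Yet no learner closes the gap in log-perplexity before reading $d^{\cI/(8\epsilon)}$ tokens.

\begin{corollary}
Robust sources cannot be learned from $\mathrm{poly}(d,\cI,1/\epsilon)$ tokens under either loss, even when $d=2$ and $\alpha=0$.
\end{corollary}

\begin{remark}
This conclusion is not an artefact of erasures, or of the idle mode. The same law of large numbers recovers $P_t$ when tokens are replaced by uniform noise at any rate below $1$. Taking $\tau=1$ gives an ergodic source that still needs $e^{\Omega(\cI)}$ tokens.
\end{remark}

\section{A spectral view into weaker robustness}

Theorem~\ref{thm:linear} asks for $\alpha\lesssim\delta\epsilon^2$, which is demanding when $\delta$ is small. Under product distributions, the factor $\delta$ can be removed by using polynomials of degree $1/\delta$. We now establish the corresponding trade-off for arbitrary sources.

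\subsection{Preliminaries}

An \textbf{$r$-local bit} is a function $[d]^n\to\{0,1\}$ that depends on at most $r$ coordinates. For a distribution $\mu$ on $[d]^n$, write $\mu_T$ for its marginal on $T\subseteq[n]$, and $\mu^Z$ for the law of a list of bits $Z$.

The next lemma, proved in Appendix~\ref{app:spectrum}, supplies numbers $c_S$ that play the part of squared Fourier coefficients. Its point is that the number of bits does not depend on $d$.

\begin{lemma}[Information spectrum]\label{lem:spectrum}
For all integers $n,M\ge1$ and all $\eta\in(0,1)$, there is $b^*=b^*(n,M,\eta)$ with the following property. For every $d$, every product distribution $\nu$ on $[d]^n$ and every distribution $\mu\le M\nu$, there are numbers $c_S\ge0$, indexed by nonempty $S\subseteq[n]$, such that:
\begin{enumerate}
\item[(i)] for every $T\subseteq[n]$, we have $\KL(\mu_T\|\nu_T)\le\sum_{S\subseteq T}c_S+\eta$;
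\item[(ii)] for every $r\ge1$, some list $Z$ of at most $b^*$ bits, each $r$-local, has $\KL(\mu^Z\|\nu^Z)=\sum_{|S|\le r}c_S$.
\end{enumerate}
In particular, $\sum_Sc_S\le\KL(\mu\|\nu)$.
\end{lemma}

\subsection{The exponent of the vocabulary}

\begin{theorem}[Trading tokens for tolerance]\label{thm:general}
For every $\gamma\in(0,1/2)$, there is $F=F(\cI,\delta,\gamma)$ such that the following holds for all $d$ and all integers $r\ge1$. Over $Fd^r$ tokens, some learner has total variation error at most
\[
2\sqrt{\frac{\alpha}{1-(1-\delta)^r}}+16\gamma
\]
on every $(\delta,\alpha)$-robust source.
\end{theorem}
\begin{proof}
Let $n=\lceil\cI/(\delta\gamma^2)\rceil$. Let $\mu$ be the law of $X_1,\dots,X_n$, and $\nu$ the product of its marginals. Write $Y=Y^p$, and let $T\subseteq[n]$ be the set of unerased positions. For any law $\mu'\ll\nu$ of the window, define
\[
\Gamma(\mu')=\sum_{i=1}^nI_{\mu'}(X_i;X_1,\dots,X_{i-1}\mid Y_1,\dots,Y_{i-1}).
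\]
Equation~\eqref{eq:chain} does not use stationarity. Since $\nu$ is a product, it gives
\begin{equation}\label{eq:Gamma}
p\,\Gamma(\mu')=\E_TH_{\mu'}(X_T)-pH_{\mu'}(X_{[n]})=p\,\KL(\mu'\|\nu)-\E_T\KL(\mu'_T\|\nu_T).
\end{equation}
By \eqref{eq:boundary} and robustness, $p\,\Gamma(\mu)\le np\alpha+\cI$. Hence $\Gamma(\mu)\le n\alpha+2\cI$.

\emph{Discarding rare, confident events.} We have $\KL(\mu\|\nu)=\sum_iI(X_i;X_1,\dots,X_{i-1})\le n\cI$. Choose $\xi\in(0,\gamma]$ with binary entropy at most $1/n$, and put $s=(n\cI+1)/\xi$. By \eqref{eq:tail}, the event $E=\{\mu\le e^s\nu\}$ has $\mu(E)\ge1-\xi$. So $\hat\mu=\mu(\cdot\mid E)$ satisfies $\TV(\mu,\hat\mu)\le\gamma$ and $\hat\mu\le M\nu$, where $M=\lceil2e^s\rceil$.

Conditioning on $\mathbf 1_E$ raises any conditional mutual information by at most $H(\mathbf 1_E)\le1/n$. Thus $\mu(E)\,\Gamma(\hat\mu)\le\Gamma(\mu)+1$, and
\[
\Gamma(\hat\mu)\le2n\alpha+6\cI.
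\]

\emph{Concentration on low degrees.} Apply Lemma~\ref{lem:spectrum} to $\hat\mu$ with $\eta=1/2$, and let $Z$ be the list from (ii). Put $K=\KL(\hat\mu\|\nu)$ and $K_r=\sum_{|S|\le r}c_S$. By \eqref{eq:Gamma} and (i),
\[
pK-p\,\Gamma(\hat\mu)\le\sum_Sp^{|S|}c_S+\eta\le pK_r+p^{r+1}(K-K_r)+\eta.
\]
Rearranging, and using $\eta/p\le1$, we get
\[
K-K_r\le\frac{2n\alpha+7\cI}{1-p^r}.
\]
Let $G=\hat\mu^Z/\nu^Z\in[0,M]$, with $0/0=0$, and let $\lambda(x)=\nu(x)\,G(Z(x))$. Then $\lambda$ is a distribution, and $\KL(\hat\mu\|\lambda)=K-K_r$.

\emph{Rounding.} Let $\tilde\nu$ be the product of the $nM$-roundings of the marginals of $\nu$. Then $\tilde\nu\ge e^{-1/M}\nu$, so $\TV(\nu,\tilde\nu)\le1/M$. Let $\tilde\lambda(x)\propto\tilde\nu(x)\lceil G(Z(x))\rceil$. The normalising constant is at most $\E_\nu\lceil G\rceil+M\,\TV(\nu,\tilde\nu)\le3$, so $\tilde\lambda\ge\lambda/(3e)$. As $1-p^r\ge\delta$, it follows that
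\[
\frac{\KL(\hat\mu\|\tilde\lambda)}{2n}\le\frac{\alpha}{1-p^r}+5\gamma^2.
\]
Also, $R([n])\le\cI$ by \eqref{eq:boundary}. Lemma~\ref{lem:joint} now gives a predictor with error at most $\sqrt{\alpha/(1-p^r)}+7\gamma$.

\emph{Counting.} The predictor is specified by an index, $n$ rounded marginals, at most $b^*$ local bits, and the table $\lceil G\rceil$. There are at most $2^{n+d^r}$ choices for each bit, and at most $(M+1)^{2^{b^*}}$ tables. The numbers $n,M,b^*$ depend only on $\cI,\delta,\gamma$. So the set $\cH$ of all such predictors has $\log|\cH|\le F'd^r$, for some $F'=F'(\cI,\delta,\gamma)$. Lemma~\ref{lem:agg} finishes the proof.
\end{proof}

Up to a constant factor, the first term cannot be improved without moving to the next power of $d$, as long as the information budget allows.

\begin{proposition}\label{prop:chain}
Let $r\ge0$ be an integer with $25r\epsilon^2\le\cI$ and $25(1-p^r)\epsilon^2\le\alpha$. Then $N_{\TV}>\lfloor d/2\rfloor^{r+1}/2$.
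\end{proposition}
\begin{proof}
Put $D=\lfloor d/2\rfloor$ and $\kappa=5\epsilon$, and draw a uniformly random function $w:[D]^{r+1}\to\{\pm1\}$. The source emits $(a_t,b_t)$, with independent uniform addresses $a_t$. Given the addresses, the signs $b_t$ are independent, with means $\kappa\,w(a_{t-r},\dots,a_t)$.

This is a Markov chain of order $r$, and $\log(2D)-h\le\kappa^2$. Its predictive information is $H(X_1,\dots,X_r)-rh\le r\kappa^2\le\cI$. The last $r$ tokens all survive erasure with probability $p^r$, so $h(p)-h\le(1-p^r)\kappa^2\le\alpha$.

For $s<t$, the tuples $(a_{s-r},\dots,a_s)$ and $(a_{t-r},\dots,a_t)$ agree with probability $D^{-(r+1)}$. This holds even if they overlap, as one sees by revealing the addresses in order. So at any time $t\le D^{r+1}/2$, on average at least half of the addresses $a$ complete a tuple $(a_{t-r},\dots,a_{t-1},a)$ that has not occurred at times $1,\dots,t-1$. For these, the value of $w$ is fair given all earlier addresses and all observed signs. By \eqref{eq:unseen}, the expected error is at least $\kappa/4>\epsilon$.
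\end{proof}

\begin{corollary}\label{cor:exponent}
With absolute implied constants,
\[
\limsup_{d\to\infty}\frac{\log N_{\TV}}{\log d}=
\begin{cases}
\Theta\Big(\min\Big\{1+\dfrac{\alpha}{\delta\epsilon^2},\ \dfrac{\cI}{\epsilon^2}\Big\}\Big)&\text{if }\alpha\le\epsilon^2/32,\\[8pt]
\Theta(\cI/\epsilon^2)&\text{if }\alpha\ge25\epsilon^2.
\end{cases}
\]
\end{corollary}
\begin{proof}
The lower bounds follow from Proposition~\ref{prop:chain} and $1-p^r\le\min\{1,r\delta\}$. Pinsker's inequality and the upper bound in Theorem~\ref{thm:lower}, used at error $2\epsilon^2$, give $N_{\TV}\le d^{O(\cI/\epsilon^2)}$. If $\alpha\le\epsilon^2/32$, take $r=1+\lfloor32\alpha/(\delta\epsilon^2)\rfloor$. Since $1-p^r\ge\min\{1,r\delta\}/2$, we have $\alpha/(1-p^r)\le\epsilon^2/16$. Now apply Theorem~\ref{thm:general} with $\gamma=\epsilon/32$.
\end{proof}

For $\alpha\le\epsilon^2/32$, the exponent is thus $O(1/\delta)$, whatever the values of $\cI$ and $\epsilon$. The case $r=1$ of Proposition~\ref{prop:chain} also shows that the hypothesis of Theorem~\ref{thm:linear} is sharp up to its constant: once $\alpha\ge25\delta\epsilon^2$, a learner needs $\Omega(d^2)$ tokens.

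\subsection{Can an efficient learner realise these savings?}

Our learners search over mixtures, or over nonlinear functions of local bits. It is natural to ask whether polynomial regression could replace this search. It cannot, and neither can any statistical query algorithm \citep{kearns} working with windows of bounded length.

A \textbf{statistical query} of length $\ell$ and tolerance $\tau$ asks for $\E f(X_1,\dots,X_\ell)$, where $|f|\le1$. It may be answered by any value within $\tau$ of the truth.

\begin{proposition}[The computational barrier remains]\label{prop:sq}
Fix integers $r,\ell\ge1$ and $\alpha\in(0,1]$. Let $k\ge2$ be a power of two with $r\log_2k\le\alpha k/4$. For all large $d$, there is a family of $(1/2,\alpha)$-robust hidden Markov models, with $k^{r+1}$ states and predictive information at most $(r+1)\log k$, with the following property. Any algorithm that makes at most $d^{r/5}$ queries of length $\ell$ and tolerance $d^{-r/5}$, and outputs a Markov predictor of order $\ell$, has expected error at least $1/3$ on some member of the family.
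\end{proposition}

The proof is in Appendix~\ref{app:sq}. It hides each bit behind a random address, as in \citet{feldman} and \citet{sharan}, and uses a code of low rate to obtain robustness. In these sources, the sign of the next token is uncorrelated with every function of fewer than $r$ context tokens. Yet the full context determines it at three quarters of the positions, once its address is given. So robustness does not imply approximation by polynomials of any degree that depends only on $\delta$ and $\alpha$.

For fixed $\alpha$, we may take $r=\Omega(\cI/\log\cI)$. Statistical query learners then pay $d^{\Omega(\cI/\log\cI)}$, although $O(d)$ tokens suffice by Theorem~\ref{thm:linear} when $\alpha$ is small.

\section{Conclusions}

\citet{sharan} hoped that robustness would substantially reduce the data needed for prediction, possibly to a polynomial, and possibly by way of low-degree approximation.

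The first hope holds for accuracy. The dependence on the vocabulary drops from $d^{\Theta(\cI/\epsilon^2)}$ to linear, and we have located, up to constants, the amount of robustness needed for this. A fully polynomial bound is impossible, and low-degree regression does not deliver the savings. For perplexity, robustness does not change the order of the exponent at all. The difference comes from rare, confident predictions, resembling those that \citet{velickovic} identified as a hazard for model selection. Perplexity requires a learner to memorise them, while accuracy lets it ignore them.

Our results have some limits. The upper bounds assume stationarity, and assume that robustness is measured in log-perplexity. The factor $F$ in Theorem~\ref{thm:general} comes from a regularity argument and is enormous, unlike the tight bound of Theorem~\ref{thm:linear}. Corollary~\ref{cor:exponent} does not cover the constant-factor range $\epsilon^2/32<\alpha<25\epsilon^2$. Finding a natural additional assumption under which linearly many tokens can be used efficiently remains open.

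\section*{Impact Statement}

This work is theoretical and concerns the amount of data needed for sequence prediction. We foresee no direct societal risk from it.

\appendix

\section{Proof of Lemma~\ref{lem:agg}}\label{app:agg}

We use defensive forecasting \citep{vovk}. The factor $2$ parallels the one obtained by \citet{bousquet} for independent samples.

\begin{proof}
Predict arbitrarily for $t\le n$. For $t>n$, let $Q_t$ be the prediction of $Q\in\cH$. Given a distribution $q$, let $f_Q(q)\in[-1,1]^d$ be the vector $d(Q_t-q)/\gamma$, with each entry clipped to $[-1,1]$. It is continuous in $q$. Checking each coordinate gives
\begin{equation}\label{eq:test}
\langle Q_t-q,f_Q(q)\rangle\ge\|Q_t-q\|_1-\gamma.
\end{equation}

The learner keeps a distribution $w_t$ on $\cH$. Put $f(q)=\sum_Qw_t(Q)f_Q(q)$. By Kakutani's fixed point theorem, some distribution $q_t$ maximises $q\mapsto\langle q,f(q_t)\rangle$ over the simplex. The learner predicts $q_t$ and, on seeing $X_t$, credits $Q$ with the gain
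\[
g_t(Q)=f_Q(q_t)(X_t)-\langle q_t,f_Q(q_t)\rangle\in[-2,2].
\]
By the choice of $q_t$, we have $\sum_Qw_t(Q)g_t(Q)\le0$ for every value of $X_t$.

Update $w_t$ by exponential weights. For gains in an interval of length $4$, over at most $N$ rounds, this method has regret at most $4\sqrt{(N/2)\log|\cH|}$ on every sequence \citep[Theorem~2.2]{cbl}. Hence $\sum_tg_t(Q)\le\sqrt{8N\log|\cH|}$ for all $Q$.

On the other hand, \eqref{eq:test} and the triangle inequality give
\[
\E[g_t(Q)\mid X_{<t}]=\langle P_t-q_t,f_Q(q_t)\rangle\ge\|P_t-q_t\|_1-2\|P_t-Q_t\|_1-\gamma.
\]
Take $Q$ with error at most $a$, take expectations, sum over $n<t\le N$, and divide by $2N$. The first $n$ steps contribute at most $n/N$.
\end{proof}

\section{Proof of Lemma~\ref{lem:spectrum}}\label{app:spectrum}

\begin{proof}
Put $\zeta=\eta/(3\cdot2^n)$, and write $\Delta(Z)=\KL(\mu^Z\|\nu^Z)$. Call a nonempty family $\cD$ of subsets of $[n]$ a \emph{complex} if it is closed under taking subsets. A \emph{$\cD$-bit} is a bit that depends only on $x_S$, for some $S\in\cD$. Let $\phi_b(\cD)$ be the maximum of $\Delta(Z)$ over lists $Z$ of at most $b$ such bits. It lies in $[0,\log M]$, and is nondecreasing in both $b$ and $\cD$.

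\medskip\noindent\emph{Step 1: an exchange inequality.}
Let $\cC\subseteq\cD$ be complexes, and let $S\notin\cD$ be a set whose proper subsets all lie in $\cC$. Put $m=\lceil4M^2b/\zeta^2\rceil$ and $b'=2bm$. We claim that
\begin{equation}\label{eq:exchange}
\phi_b(\cC\cup\{S\})+\phi_b(\cD)\le\phi_{b'}(\cD\cup\{S\})+\phi_{b'}(\cC)+\zeta.
\end{equation}

Let $(U,Z)$ attain $\phi_b(\cC\cup\{S\})$, where $U$ consists of $\cC$-bits and $Z$ is a function of $x_S$. Let $V$ attain $\phi_b(\cD)$, and put $W=(U,V)$.

Draw $x_S\sim\nu_S$, and independently draw $y^1,\dots,y^m$ from $\nu_{[n]\setminus S}$. Set $W^j=W(x_S,y^j)$. By the chain rule,
\[
\sum_{j=1}^mI(Z;W^j\mid W^1,\dots,W^{j-1},y^1,\dots,y^m)\le H(Z)\le b.
\]
Choose a term of size at most $b/m$. In that term, the variables $y^{j+1},\dots,y^m$ are irrelevant. We may also fix values of $y^1,\dots,y^{j-1}$ for which the term is still at most $b/m$.

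The list $O=(W^1,\dots,W^{j-1})$ is now a fixed function of $x_S$, and $I(Z;W^j\mid O,y^j)\le b/m$. Since $y^j$ is independent of $(Z,O)$, this implies $I(Z;W^j\mid O)\le b/m$. As $(x_S,y^j)\sim\nu$, we have $I_\nu(Z;U,V\mid O)\le b/m$. Writing $C=(U,O)$, the chain rule gives
\[
\iota:=I_\nu(Z;V\mid C)\le b/m\le1.
\]

Each bit of $O$ depends only on $x_{S\cap S'}$, for some $S'\in\cD$. Because $\cD$ is a complex and $S\notin\cD$, the set $S\cap S'$ is a proper subset of $S$. So $C$ consists of $\cC$-bits, and $(Z,V,C)$ consists of at most $b'$ bits of $\cD\cup\{S\}$.

Let $\rho=\nu(z,v\mid c)/(\nu(z\mid c)\,\nu(v\mid c))$. Expanding the four divergences gives
\begin{equation}\label{eq:four}
\Delta(Z,V,C)+\Delta(C)-\Delta(Z,C)-\Delta(V,C)=I_\mu(Z;V\mid C)-\E_\mu\log\rho.
\end{equation}
We have $\E_\nu\log\rho=\iota$. By Pinsker's inequality, $\E_\nu(\log\rho)^-\le\E_\nu(1/\rho-1)^+\le\sqrt{\iota/2}$. Hence
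\[
\E_\mu\log\rho\le M\,\E_\nu(\log\rho)^+\le2M\sqrt\iota\le\zeta.
\]
So the right-hand side of \eqref{eq:four} is at least $-\zeta$. By data processing, $\Delta(Z,C)\ge\phi_b(\cC\cup\{S\})$ and $\Delta(V,C)\ge\phi_b(\cD)$. This proves \eqref{eq:exchange}.

\medskip\noindent\emph{Step 2: choosing the number of bits.}
For each $T$, the density $\mu_T/\nu_T$ takes values in $[0,M]$, where $z\log z$ is uniformly continuous. Quantising this density shows that some $b_0=b_0(M,\zeta)\ge1$ satisfies
\begin{equation}\label{eq:quant}
\phi_{b_0}(2^T)\ge\KL(\mu_T\|\nu_T)-\zeta\qquad\text{for all }T\subseteq[n].
\end{equation}

Define $b_{i+1}=2b_i\lceil4M^2b_i/\zeta^2\rceil$. The sum of $\phi_{b_i}(\cD)$ over all complexes is nondecreasing in $i$, and is at most $2^{2^n}\log M$. So for some $i\le i^*:=\lceil2^{2^n}(\log M)/\zeta\rceil$, every complex satisfies $\phi_{b_{i+1}}(\cD)\le\phi_{b_i}(\cD)+\zeta$. Put $\phi=\phi_{b_i}$ and $b^*=b_{i^*}$, noting that $b^*$ depends only on $n,M,\eta$. For all $\cC,\cD,S$ as in Step~1, \eqref{eq:exchange} now gives
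\begin{equation}\label{eq:super}
\phi(\cC\cup\{S\})-\phi(\cC)\le\phi(\cD\cup\{S\})-\phi(\cD)+3\zeta.
\end{equation}

\medskip\noindent\emph{Step 3: the coefficients.}
List the nonempty subsets of $[n]$ as $S_1,S_2,\dots$, in order of nondecreasing size. Each $\cD_j=\{\emptyset,S_1,\dots,S_j\}$ is a complex, and $\phi(\cD_0)=0$. Define
\[
c_{S_j}=\phi(\cD_j)-\phi(\cD_{j-1})\ge0.
\]
Statement (ii) follows by telescoping.

For (i), put $\cC_j=\cD_j\cap2^T$. If $S_j\not\subseteq T$, then $\cC_j=\cC_{j-1}$. Otherwise, \eqref{eq:super} gives $\phi(\cC_j)-\phi(\cC_{j-1})\le c_{S_j}+3\zeta$. Summing over $j$ and using \eqref{eq:quant},
\[
\KL(\mu_T\|\nu_T)\le\phi(2^T)+\zeta\le\sum_{S\subseteq T}c_S+3(2^n-1)\zeta+\zeta\le\sum_{S\subseteq T}c_S+\eta.
\]
The last assertion of the lemma follows from (ii) with $r=n$, by data processing.
\end{proof}

\section{Proof of Proposition~\ref{prop:sq}}\label{app:sq}

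\begin{proof}
\emph{The family.} Identify $[k]$ with the field $\mathbb F_k$. Draw a uniform polynomial $g$ over $\mathbb F_k$ of degree below $r$, and put $c_j=(-1)^{\mathrm{Tr}\,g(j)}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. Any $r$ of these signs are independent and fair. The word $c$ is uniform on a binary linear code of dimension at most $r\log_2k\le k/4$. So at least three quarters of its coordinates are determined by earlier ones.

Let $D=\lfloor d/(2k)\rfloor$, and index the family by functions $\sigma:[k]\times[D]\to\{\pm1\}$. Cut time into blocks of length $k$, with a uniform offset, and draw an independent word $c$ for each block. At position $j$ of a block, emit $(j,a,c_j\sigma(j,a))$, with a fresh uniform address $a$. The hidden state is $(j,g)$. There are $k^{r+1}$ states, so the predictive information is at most $(r+1)\log k$.

\medskip\noindent\emph{Robustness.} Clearly $h\ge\log D$. The erased past reveals the offset, and it reveals $c_j$ at each unerased position. If $T$ is the set of unerased positions in a block, the chain rule gives
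\[
h(u)=\log D+\frac{\E H(c_T)}{uk}\le\log D+\frac{r\log k}{uk}.
\]
Hence $h(1/2)-h\le\alpha$.

\medskip\noindent\emph{Queries.} Draw $\sigma$ uniformly. Let $\E_0$ refer to the source in which the emitted signs are replaced by independent fair signs. Fix the offset, and write a window as $(j_i,a_i,b_i)_{i\le\ell}$. Its density under $\sigma$, relative to $\E_0$, is
\[
1+\sum_{\emptyset\ne S\subseteq[\ell]}\beta_S\prod_{i\in S}b_i\,\sigma(j_i,a_i),
\]
where $\beta_S\in[-1,1]$ is the mean of the product of the hidden signs in $S$. If $\beta_S\ne0$, then $S$ meets some block in more than $r$ positions. These positions have distinct values of $j_i$.

Fix such an $S$ and a query $f$, and let $\Phi(\sigma)=\E_0\big[f\prod_{i\in S}b_i\,\sigma(j_i,a_i)\big]$. Write $\Phi^2$ using two independent windows, and average over $\sigma$. The product of the values of $\sigma$ has mean zero unless every pair $(j,a)$ occurs an even number of times. In that event, at each of $r$ chosen positions with distinct $j_i$, the address must equal one of at most $2\ell$ other addresses with the same $j_i$. These $r$ conditions involve disjoint sets of addresses. So $\E_\sigma\Phi^2\le(2\ell/D)^r$.

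Summing over $S$ and averaging over the offset, the true value of the query differs from $\E_0f$ by at most $2^\ell(2\ell/D)^{r/2}$, on average over $\sigma$.

Now fix the algorithm's randomness, and answer each query by $\E_0f$. The queries and the output $Q$ are then independent of $\sigma$. By Markov's inequality and a union bound, all these answers are valid except with probability at most
\[
d^{2r/5}\,2^\ell(2\ell/D)^{r/2}=o(1)\qquad(d\to\infty).
\]

\medskip\noindent\emph{Error.} At a position where $c_j$ is determined by the earlier signs of its block, $P_t$ is uniform on $\{(j,a,c_j\sigma(j,a)):a\in[D]\}$. Given the hidden signs and the last $\ell$ tokens, $\sigma(j,a)$ is fair for all but at most $\ell$ addresses. By \eqref{eq:unseen}, the error of $Q$, averaged over $\sigma$, is at least $\frac34\cdot\frac12(1-\ell/D)$. Subtracting the probability of an invalid answer leaves $3/8-o(1)$, which exceeds $1/3$ for large $d$.
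\end{proof}

\end{document}
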